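\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathbf A}
\newcommand{\mB}{m_{\mathrm B}}
\newcommand{\mR}{m_{\mathrm R}}

\begin{document}

\title{The number of polynomial invariants required for\\ numerically stable recovery of real eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Habera and Zilian stabilize the closed-form eigenvalues of $3\times3$ matrices by evaluating four invariants instead of three. We determine how far this use of redundancy extends to real, diagonalizable $n\times n$ matrices with real spectrum. Suppose that each polynomial invariant is evaluated with its own, arbitrary, small backward error. Then at least $n^2/12$ invariants are needed to recover the eigenvalues within the Bauer--Fike bound, up to a constant depending on $n$, and $2n^2+n$ are enough. If each invariant carries only a small relative error, the required number lies between $2n-12$ and $2n-2$. In both error models, $n$ invariants suffice if and only if $n\le4$. The lower bounds hold for invariants of any degree, for every recovery procedure, and already for diagonal matrices. The upper bounds concern the information in the computed invariants and do not provide floating-point programs for evaluating them.
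\end{abstract}

\noindent\textbf{Keywords:} eigenvalues, matrix invariants, backward error, lower bounds, discriminant

\section{Introduction and motivation}

In exact arithmetic, the spectrum of $\A\in\R^{n\times n}$ is determined by the $n$ coefficients of its characteristic polynomial. In rounded arithmetic these coefficients are inadequate, because an error $\epsilon$ in them can move a double eigenvalue by $\sqrt\epsilon$. For $n=3$, \citet{HZ25} work with the four invariants
\begin{equation}
I_1=\tr(\A),\qquad J_2=\tfrac12\tr(\dev(\A)^2),\qquad J_3=\det(\dev(\A)),\qquad \Delta=4J_2^3-27J_3^2,
\end{equation}
where $\dev(\A)=\A-\frac1n\tr(\A)\mathbf I$. The discriminant $\Delta$ is a function of $J_2$ and $J_3$, but they compute it separately from the entries of $\A$. They compare each invariant with the error bound that a backward stable evaluation would satisfy, and they compare the resulting eigenvalues with the Bauer--Fike bound \citep{BF60}. Their guiding idea is that algebraically redundant invariants can retain information that rounding removes from the coefficients.

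The separate evaluation of $\Delta$ rests on the determinantal formula of \citet{Parlett}. It was developed in \citet{HZ21} and, for symmetric matrices, in \citet{HA23}. The former also lists sub-discriminants as further invariants for general $n$. Sub-discriminants are closely related to the symmetric tridiagonal matrix that \citet{Schmeisser} associates with a real-rooted polynomial; see also \citet{Quarez}.

On the negative side, \citet{CIM} showed that differentiable invariants cannot embed an orbit space in a bilipschitz way. For eigenvalues, this means that no finite list of polynomial invariants tolerates \emph{absolute} errors. Backward errors are more benign, since their effect on an invariant is small wherever its gradient is small. To our knowledge, the number of invariants needed under backward or relative errors has not been determined.

We answer this question up to a constant factor for backward errors and up to an additive constant for relative errors. Table~\ref{tab:results} summarizes the results. The main one is the quadratic lower bound. If all that is known about the invariants is that each is evaluated in a backward stable way, then their number must be proportional to the number of entries of the matrix.

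\begin{table}[htbp]
\centering
\caption{Least number of polynomial invariants from which the real eigenvalues of a diagonalizable $n\times n$ matrix can be recovered stably, in the sense of Section~\ref{sec:stability}.}
\label{tab:results}
\begin{tabular}{lccc}
\toprule
Error in each invariant & $2\le n\le4$ & Lower bound, $n\ge5$ & Upper bound\\
\midrule
Relative error & $n$ & $\max(n+1,\,2n-12)$ & $2n-2$\\
Backward error & $n$ & $\max(n+1,\,n^2/12)$ & $2n^2+n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Numerical stability}
\label{sec:stability}

Throughout, $n\ge2$ and $\A=\mathbf U\mathbf D\mathbf U^{-1}$ is real and diagonalizable with real spectrum. We write $\lambda(\A)$ for its vector of eigenvalues in nondecreasing order and put $\kappa_2=\norm{\mathbf U}\norm{\mathbf U^{-1}}$. Unmarked norms are Euclidean or spectral. For $x,y\in\R^n$, the distance between their sorted rearrangements is $d(x,y)\le\norm{x-y}$.

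An \emph{invariant} is a real polynomial in the matrix entries that is unchanged by similarity transformations. We identify it with the corresponding symmetric polynomial in the eigenvalues. For a family $\F=\{f_1,\dots,f_m\}$ of invariants we consider two models for the computed values:
\begin{align}
\hat f_j&=f_j(\A+\delta\A_j), & \norm{\delta\A_j}&\le\epsilon\norm\A, \tag{B}\\
\hat f_j&=f_j(\A)(1+\delta_j), & |\delta_j|&\le\epsilon. \tag{R}
\end{align}
The errors are real and otherwise arbitrary, and they may differ from one invariant to the next. Model (B) expresses backward stability of each evaluation. Model (R) describes exact evaluation followed by one rounding in the standard $(1+\delta)$ model.

We call $\F$ \emph{sufficient} in a model if there are a map $\mathcal R:\R^m\to\R^n$ and constants $C,\epsilon_0>0$ such that
\begin{equation}
\norm{\mathcal R(\hat f_1,\dots,\hat f_m)-\lambda(\A)}\le C\kappa_2\norm\A\,\epsilon
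\label{eq:goal}
\end{equation}
for all $\A$, all $\epsilon\le\epsilon_0$, and all admissible errors. No regularity or efficiency is required of the recovery map $\mathcal R$. The least sizes of sufficient families are denoted by $\mB(n)$ and $\mR(n)$.

Our lower bounds exhibit two diagonal matrices, with diagonals $x$ and $y$, that can produce the same computed values. Every recovery map then errs by at least $d(x,y)/2$ on one of them. For the upper bounds we must allow for nonreal eigenvalues of $\A+\delta\A_j$. We call $x,y\in\R^n$ \emph{$\epsilon$-confusable} if for each $f\in\F$ there are $\zeta,\zeta'\in\mathbb C^n$ of norm at most $\epsilon$ with $f(x+\zeta)=f(y+\zeta')$.

\begin{lemma}
\label{lem:criterion}
Suppose that, for all $\epsilon>0$, sorted $\epsilon$-confusable vectors satisfy $\norm{x-y}\le C\epsilon$. Then $\F$ is sufficient in model (B). If its members are homogeneous of positive degree, it is also sufficient in model (R).
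\end{lemma}

\begin{proof}
By the Bauer--Fike theorem \citep{BF60}, every eigenvalue of $\A+s\,\delta\A$, $0\le s\le1$, lies within $\kappa_2\norm{\delta\A}$ of an eigenvalue of $\A$. Following the eigenvalues continuously in $s$ gives $\hat f_j=f_j(\lambda(\A)+\zeta_j)$ with $\norm{\zeta_j}_\infty\le2n\kappa_2\norm\A\epsilon$.

For $i\in\mathbb Z$, let $K_i$ be the set of sorted vectors that reproduce all the values $\hat f_j$ after complex perturbations of norm at most $2^{-i}$. These sets are nested, and $K_i$ has diameter at most $C2^{-i}$. Let $\mathcal R$ return a point of the last nonempty set, or their common limit point if none is empty. This point lies in the closure of every nonempty $K_i$, which gives Eq.~\eqref{eq:goal}.

Finally, a homogeneous invariant of degree $k\ge1$ satisfies $f(\A)(1+\delta)=f((1+\delta)^{1/k}\A)$, so a relative error is a special backward error.
\end{proof}

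\section{Matrices of order at most four}

For these orders no redundancy is needed, provided the invariants are well chosen. Let $V(x)=\prod_{i<j}(x_j-x_i)$, so that $\Delta=V^2$ and $V\ge0$ on sorted vectors. For sorted $x,y$, the equality $\Delta(x+\zeta)=\Delta(y+\zeta')$ means $V(x+\zeta)=\pm V(y+\zeta')$. With either sign,
\begin{equation}
|V(x)-V(y)|\le|V(x+\zeta)-V(x)|+|V(y+\zeta')-V(y)|.
\label{eq:V}
\end{equation}
In this section primed quantities refer to $y$, and implied constants are absolute.

\begin{lemma}
\label{lem:three}
If sorted $x,y\in\R^3$ are $\epsilon$-confusable for $\{J_3,\Delta\}$, then $x_j-x_i=y_j-y_i+O(\epsilon)$ for all $i,j$.
\end{lemma}

\begin{proof}
Put $\omega=e^{2\pi\mathrm i/3}$ and $w=(x_3+\omega x_2+\omega^2x_1)/3$. The classical identities behind Cardano's formula give
\begin{equation}
0\le\arg w\le\frac\pi3,\qquad w^3=\frac{J_3}2+\frac{\mathrm iV}{\sqrt{108}},\qquad x_k=\frac{I_1}3+2\operatorname{Re}(\omega^kw).
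\end{equation}
We may assume $\rho=|w|+|w'|\ge\epsilon$. Both $J_3$ and $V$ are cubic forms in the differences $x_j-x_i$, so Eq.~\eqref{eq:V} gives $w^3-w'^3=O(\epsilon\rho^2)$. The angle between $w$ and $\omega^{\pm1}w'$ is at least $\pi/3$, hence $|w-\omega^{\pm1}w'|\ge\rho/2$. Factoring $w^3-w'^3$ yields $w-w'=O(\epsilon)$.
\end{proof}

For $n=4$ we use the coordinates of Euler's resolvent cubic,
\begin{equation}
p=\frac{x_4+x_3-x_2-x_1}2,\qquad q=\frac{x_4-x_3+x_2-x_1}2,\qquad r=\frac{x_4-x_3-x_2+x_1}2.
\end{equation}
Permuting $x$ permutes $p,q,r$ and changes an even number of their signs. Sorted vectors satisfy $p\ge q\ge|r|$, and $V=(p^2-q^2)(p^2-r^2)(q^2-r^2)$.

\begin{theorem}
\label{thm:small}
The following families are sufficient in both models:
\[
\{I_1,\Delta\}\ \ (n=2),\qquad\{I_1,J_3,\Delta\}\ \ (n=3),\qquad\{I_1,\ pqr,\ J_3(r^2,q^2,p^2),\ \Delta\}\ \ (n=4).
\]
\end{theorem}

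\begin{proof}
We apply Lemma~\ref{lem:criterion}. The traces of confusable vectors agree to $O(\epsilon)$. Thus $n=2$ follows from Eq.~\eqref{eq:V}, and $n=3$ from Lemma~\ref{lem:three}.

Let $n=4$ and assume $q\ge q'$. Put $\rho=p+p'+\epsilon$, $\beta=q+\epsilon$ and $\tau=q^2-q'^2\ge0$. We may assume that $\rho/\epsilon$ exceeds a large constant. The triples $(r^2,q^2,p^2)$ and $(r'^2,q'^2,p'^2)$ are $O(\epsilon\rho)$-confusable, so Lemma~\ref{lem:three} gives
\begin{equation}
p^2-p'^2=\tau+O(\epsilon\rho),\qquad r^2-r'^2=\tau+O(\epsilon\rho).
\label{eq:resolvent}
\end{equation}
The first relation implies $p\ge\rho/3$.

The second error term can be replaced by $O(\epsilon\beta)$. This is clear if $q\ge\rho/6$. Otherwise $E=(p^2-q^2)(p^2-r^2)$ is of order $\rho^4$. We have $E-E'=O(\epsilon\rho^3)$ by Eq.~\eqref{eq:resolvent} and $V-V'=O(\epsilon\rho^4\beta)$ by Eq.~\eqref{eq:V}. The claim follows from
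\[
E\,[\tau-(r^2-r'^2)]=V-V'-(E-E')(q'^2-r'^2).
\]

Confusability also gives $pqr-p'q'r'=O(\epsilon\rho\beta)$, so the squares of these products differ by $O(\epsilon\rho^2\beta^3)$. On the other hand, that difference equals
\[
p^2q^2(r^2-r'^2)+p^2r'^2\tau+q'^2r'^2(p^2-p'^2)=\tau\,(p^2q^2+p^2r'^2+q'^2r'^2)+O(\epsilon\rho^2\beta^3).
\]
Hence $\tau q^2=O(\epsilon\beta^3)$. If $q\le\epsilon$, then $q,q',r,r'$ are $O(\epsilon)$, and Eq.~\eqref{eq:resolvent} gives $p-p'=O(\epsilon)$. If $q>\epsilon$, then $\tau=O(\epsilon q)$, so $q-q'$ and $p-p'$ are $O(\epsilon)$. The estimate for $pqr$ then gives $r-r'=O(\epsilon)$.
\end{proof}

\emph{Remark (the redundant invariant for $n=3$).} Of the four invariants in \citep{HZ25}, the one that can be omitted in model (B) by Theorem~\ref{thm:small} is $J_2$. The discriminant cannot be omitted, by Lemma~\ref{lem:rays}(i) below.

\section{Correctly rounded invariants}

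Let $\pi$ be a partition of $n$, and divide the indices into blocks whose sizes are the parts of $\pi$. Let $X_\pi\subset\R^n$ be the subspace of vectors that are constant on each block, and define
\begin{equation}
\F(\pi)=\{f\in\F: f\text{ is constant on }X_\pi\}.
\end{equation}
By symmetry, this set does not depend on the choice of blocks. If $\pi'$ refines $\pi$, then $\F(\pi')\subset\F(\pi)$.

A \emph{splitting} of $\pi$ is a unit vector $v$ with zero sum, supported on one block $B$, that has one negative value on the first $a$ indices of $B$ and one positive value on the others. Here $1\le a<|B|$. It determines a refinement $\pi_v$, in which the part $|B|$ is replaced by $a$ and $|B|-a$. We say that the splitting \emph{uses} the invariants in $\F(\pi)\setminus\F(\pi_v)$. Along a chain of successive splittings, no invariant is used twice.

For $z\in X_\pi$, the gradient of any invariant is constant on each block. Therefore
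\begin{equation}
\inner{\nabla f(z)}{v}=0\qquad\text{for every splitting }v.
\label{eq:gradient}
\end{equation}
This is the familiar obstruction to Lipschitz inversion, also exploited in \citep{CIM}. We also note that a sufficient family has a member outside $\F((n))$, since it must distinguish $\mathbf I$ from $2\mathbf I$. No splitting uses this member.

\begin{lemma}
\label{lem:rays}
Let $\F$ be sufficient in either model. Then
\begin{enumerate}
\item[(i)] every splitting uses at least one invariant, and
\item[(ii)] no three distinct splittings of a partition use the same one-element set of invariants.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a nonzero $z\in X_\pi$ with distinct block values such that $f(z)\ne0$ and $\nabla f(z)\ne0$ for all $f\notin\F(\pi)$. If (i) or (ii) fails, we find points $x=z+sv$ and $y=z+s'v'$ arbitrarily close to $z$ on which all members of $\F(\pi)$ agree. Here $s>0$, and either $s'=0$, or $s'>0$ and $v\ne v'$.

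If (i) fails, take $s'=0$. If (ii) fails with the set $\{f\}$, consider the three polynomials $s\mapsto f(z+sv)-f(z)$. If one vanishes identically, take $s'=0$ again. Otherwise two of them have the same sign for small $s>0$, and the intermediate value theorem supplies $s$ and $s'$. The other members of $\F(\pi)$ are constant on all three lines.

For small $s,s'$, the same permutation sorts $x$ and $y$, so $\eta=d(x,y)$ is of order $s+s'$. For $f\notin\F(\pi)$, Eq.~\eqref{eq:gradient} gives $f(x)-f(y)=O(\eta^2)$. This is a relative error of size $O(\eta^2)$, as $f(z)\ne0$. It is also a backward error of that size, obtained by moving $x$ along $\nabla f(z)$. Thus $x$ and $y$ can produce identical data with $\epsilon=O(\eta^2)$, which contradicts Eq.~\eqref{eq:goal}.
\end{proof}

\begin{theorem}
\label{thm:linear}
In either model, a sufficient family has at least $\max(n,2n-12)$ members, and at least $n+1$ members if $n\ge5$.
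\end{theorem}

\begin{proof}
A chain from $(n)$ to $(1,\dots,1)$ consists of $n-1$ splittings, so Lemma~\ref{lem:rays}(i) gives $m\ge n$. By part (ii), a step uses at least two invariants whenever three splittings lead to the same refinement. For $n\ge6$, a chain through $(2,2,2,1,\dots,1)$ therefore gives $m\ge n+1$.

Suppose $m=n=5$. Every partition lies on a chain of four splittings, so $|\F(\pi)|=5-\ell$ when $\pi$ has $\ell$ parts. If $\F((3,1,1))=\F((2,2,1))$, the three splittings of $(4,1)$ violate (ii). Otherwise the union of these two sets has at least three elements. It is contained in both $\F((4,1))$ and $\F((3,2))$, which must then be equal. Now the splittings of $(5)$ violate (ii).

For the bound $2n-12$, we build a chain starting from $(n)$. Suppose the current partition has a part $b\ge12$. If some splitting of this part uses two or more invariants, perform it. Otherwise the splitting into $a$ and $b-a$ uses a single invariant $f_a$, and $f_a=f_{b-a}$. By (ii), $f_1,\dots,f_6$ are distinct. In three steps, replace $b$ by $1,2,3,b-6$. The result refines each of these six splittings, so the three steps use at least six invariants.

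Once all parts are at most $11$, repeatedly split a largest part $b$ into $1$ and $b-1$. At least three splittings lead to this refinement, except for the last part of each size $3,\dots,11$ and the last two parts of size $2$. There are at most eleven such steps. Hence $m\ge1+2(n-1)-11$.
\end{proof}

\emph{Remark (loss of digits).} The proofs show that a family smaller than the bounds of Theorem~\ref{thm:linear} loses at least half of the digits: its worst-case error is at least a constant times $\sqrt\epsilon\,\norm\A$ for arbitrarily small $\epsilon$.

A nearly matching family comes from the classical Jacobi matrix; compare \citep{Schmeisser,Quarez}. For an index set $I$, let $V_I=\prod_{i<j,\ i,j\in I}(x_j-x_i)$, and put
\begin{equation}
H_k=\sum_{|I|=k}V_I^2,\qquad G_k=\sum_{|I|=k}V_I^2\sum_{i\in I}x_i,\qquad Q_k(\xi)=\sum_{|I|=k}V_I^2\prod_{i\in I}(\xi-x_i).
\label{eq:hankel}
\end{equation}
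Thus $H_0=1$, $H_1=n$ and $H_n=\Delta$. By Heine's formula \citep[\S2.2]{Szego}, the $Q_k$ are orthogonal for the counting measure on $x_1,\dots,x_n$, and $\sum_iQ_k(x_i)^2=H_kH_{k+1}$.

\begin{theorem}
\label{thm:jacobi}
The $2n-2$ invariants $H_2,\dots,H_n,G_1,\dots,G_{n-1}$ are sufficient in model (R).
\end{theorem}

\begin{proof}
The number $\ell$ of distinct eigenvalues is the last index with $H_\ell\ne0$, and is read off exactly from the data. The Jacobi matrix $\mathbf J$ of the counting measure is symmetric and tridiagonal of order $\ell$. Its diagonal and off-diagonal entries are
\[
\frac{G_k}{H_k}-\frac{G_{k-1}}{H_{k-1}}\qquad\text{and}\qquad\frac{\sqrt{H_{k-1}H_{k+1}}}{H_k},
\]
where $G_n/H_n=G_1$. Since $|G_k/H_k|\le n\norm\A$ and $\norm{\mathbf J}\le\norm\A$, the data give a symmetric $\hat{\mathbf J}$ with $\norm{\hat{\mathbf J}-\mathbf J}_F\le C\norm\A\epsilon$. The sum of the $k$ largest eigenvalues of $\A$ is
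\[
\min_{\tau\in\R}\Big[k\tau+\sum_i(\lambda_i-\tau)_+\Big]=\min_{\tau\in\R}\Big[k\tau+n\big((\mathbf J-\tau\mathbf I)_+\big)_{11}\Big].
\]
The positive part of a symmetric matrix is its Frobenius projection onto a convex cone, so it is nonexpansive. Replacing $\mathbf J$ by $\hat{\mathbf J}$ therefore changes each sum by at most $nC\norm\A\epsilon$. Successive differences give the eigenvalues.
\end{proof}

\begin{corollary}
We have $2n-12\le\mR(n)\le2n-2$. Each of the equalities $\mR(n)=n$ and $\mB(n)=n$ holds if and only if $n\le4$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:small}, \ref{thm:linear} and \ref{thm:jacobi}.
\end{proof}

\section{Backward stable invariants: lower bound}

In model (B), a single splitting can require many invariants. To see why, arrange the multiple eigenvalues in close pairs, and split one member of one pair by a much smaller amount. The data must reveal whether the left or the right member was split. We show that, for a suitable arrangement, each invariant can answer this question for at most one pair.

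\begin{lemma}
\label{lem:pairs}
Let $\F$ be sufficient in model (B). If $\pi$ has $r$ parts of the same size, then every splitting of one of these parts uses at least $\lceil r/2\rceil$ invariants.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_r$ be the blocks of that size. Let $v_1,\dots,v_r$ be the copies of the splitting on these blocks, and let $\pi'$ be their common refinement type. For $i\le r/2$, let $\gamma_i$ be the permutation that exchanges $B_{2i-1}$ and $B_{2i}$, preserving the order within them.

Choose linear coordinates $\xi_1,\dots,\xi_\ell$ on $X_\pi$ as follows. For $i\le r/2$, let $\xi_i$ be the difference of the values on $B_{2i-1}$ and $B_{2i}$. The remaining coordinates are the sums of these pairs of values and the values on the unpaired blocks. Then $\gamma_i$ negates $\xi_i$ and fixes the other coordinates.

\emph{Leading forms.} For $f\in\F\setminus\F(\pi')$, $z\in X_\pi$ and $v\in\R^n$, write
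\begin{equation}
f(z+sv)-f(z)=s^k\sum_\alpha\xi^\alpha\phi_\alpha(v)+O(s^{k+1}),
\label{eq:taylor}
\end{equation}
where $k=k_f\ge1$ is the first order whose coefficient is not identically zero on $X_\pi\times\R^n$. Fix an integer $b\ge2$ exceeding the degrees of all members of $\F$, and let $z(\tau)$ have coordinates $\xi_j=\tau^{b^j}$. Distinct monomials in Eq.~\eqref{eq:taylor} become distinct powers of $\tau$. Let $\tau^{e_f}$ be the lowest power that occurs, let $\alpha$ be its multi-index, and put $\phi_f=\phi_\alpha$.

Set $s=\tau^e$, where $e$ exceeds $b^\ell$ and every $e_f$. As $\tau\to0^+$,
\begin{equation}
\frac{f(z(\tau)+sv)-f(z(\tau))}{s^k\tau^{e_f}}\longrightarrow\phi_f(v)
\label{eq:limit}
\end{equation}
uniformly on bounded sets, and $\phi_f$ is a nonconstant polynomial. The left side of Eq.~\eqref{eq:taylor} is unchanged when $\gamma_i$ acts on both $z$ and $v$. Comparing coefficients gives
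\begin{equation}
\phi_f(\gamma_iv)=(-1)^{\alpha_i}\phi_f(v).
\label{eq:character}
\end{equation}
We call $S_f=\{i\le r/2:\alpha_i\text{ is odd}\}$ the signature of $f$.

\emph{Test pairs.} For $i\le r/2$, give the pair $(v_{2i-1},v_{2i})$ the label $\{i\}$. If $r$ is odd, add the pair $(v_r,0)$ with the label $\emptyset$. There are $\lceil r/2\rceil$ distinct labels. Suppose that fewer invariants are used. Then some pair $(v,v')$ has a label that is not the signature of any member of $\F(\pi)\setminus\F(\pi')$.

Put $x=z(\tau)+sv$ and $y=z(\tau)+sv'$. The differences between block values are nonzero linear forms in $\xi$, so they are much larger than $s$ for small $\tau$. Hence $d(x,y)=s\norm{v-v'}\ge s$. Also $s/\norm{z(\tau)}\to0$.

Fix $\theta>0$. We claim that, for small $\tau$, every $f\in\F$ takes a common value on the real balls of radius $\theta s$ about $x$ and $y$. If $f\in\F(\pi')$, then already $f(x)=f(y)$. For any other $f$, let $Y$ and $Y'$ be the images under $\phi_f$ of the balls of radius $\theta$ about $v$ and $v'$. These are intervals of positive length. By Eq.~\eqref{eq:limit} and the intermediate value theorem, it suffices to show that they have a common interior point. There are three cases.

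\begin{itemize}
\item Let $f\notin\F(\pi)$. Then $k=1$ and $\phi_f$ is linear. By Eq.~\eqref{eq:gradient} it vanishes at $v$ and $v'$, so $Y=Y'$.
\item Let $f\in\F(\pi)$, and let the label be $\{i\}\ne S_f$. If $i\notin S_f$, put $\gamma=\gamma_i$. Otherwise choose $j\in S_f\setminus\{i\}$ and put $\gamma=\gamma_i\gamma_j$. The isometry $\gamma$ maps $v$ to $v'$ and preserves $\phi_f$, by Eq.~\eqref{eq:character}. Again $Y=Y'$.
\item Let $f\in\F(\pi)$, and let the label be $\emptyset\ne S_f$. For $j\in S_f$, the map $\gamma_j$ fixes $v$ and $v'$ and negates $\phi_f$. Both intervals are therefore symmetric about zero.
\end{itemize}

This proves the claim. Spectra at distance at least $s$ can thus give identical data under absolute backward errors of size $\theta s$, and the corresponding relative errors tend to zero with $\tau$. Since $\theta$ is arbitrary, Eq.~\eqref{eq:goal} fails for every $C$.
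\end{proof}

\begin{theorem}
\label{thm:lower}
For every $n\ge2$, we have $\mB(n)\ge n^2/12$.
\end{theorem}

\begin{proof}
We build a chain backwards from $(1,\dots,1)$. In round $h=1,2,\dots$, merge the parts of size $2^{h-1}$ in pairs, one pair at a time. This creates $n_h=\lfloor n/2^h\rfloor$ parts of size $2^h$. By Lemma~\ref{lem:pairs}, the splitting that undoes the $r$th merger of a round uses at least $\lceil r/2\rceil$ invariants. Hence
\begin{equation}
\mB(n)\ge1+\sum_{h\ge1}\sum_{r=1}^{n_h}\Big\lceil\frac r2\Big\rceil\ge1+\sum_{h\ge1}\frac{n_h(n_h+2)}4=:\psi(n).
\end{equation}
We have $\psi(1)=1$. For $n\ge2$, induction gives
\[
\psi(n)=\frac{n_1(n_1+2)}4+\psi(n_1)\ge\frac{4n_1^2+6n_1}{12}\ge\frac{(2n_1+1)^2}{12}\ge\frac{n^2}{12}.\qedhere
\]
\end{proof}

\emph{Remark (correlated errors).} Theorem~\ref{thm:lower} uses a different perturbation for each invariant. It does not apply to a method whose invariants are all exact for one nearby matrix. An error analysis of a method with $o(n^2)$ polynomial invariants must therefore establish more than their separate backward stability, for instance a relation between their errors or high relative accuracy. In particular, the family of Theorem~\ref{thm:jacobi} is not sufficient in model (B) for large $n$.

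\section{Backward stable invariants: upper bound}

We now show that the quadratic order is attained. The construction measures the size of each gap in the spectrum, separates the eigenvalues at that scale by a heat flow, and records their velocities in an orthonormal basis. In this section, the positive constants $c,C$ and those implied by $\asymp$ depend only on $n$.

We use one general estimate, which follows from the equivalence of norms on polynomials of bounded degree. If $|f|\le W$ on the real ball of radius $r$ about $x$, then
\begin{equation}
|f(x+\zeta)-f(x)|\le C_f\,W\norm\zeta/r\qquad(\zeta\in\mathbb C^n,\ \norm\zeta\le r),
\label{eq:markov}
\end{equation}
where $C_f$ depends only on $n$ and the degree of $f$.

\subsection{Sizes of the gaps}

Let $g_1(x)\ge\dots\ge g_{n-1}(x)$ be the differences between consecutive sorted entries of $x$, arranged by size. They satisfy $|g_k(x)-g_k(y)|\le2\norm{x-y}$. Define $R_1=\sum_{i<j}(x_i-x_j)^2$ and $D_1=1$, and for $k\le n-2$,
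\begin{equation}
R_{k+1}=R_k\sum_{|I|=k+2}\ \prod_{\substack{i<j\\ i,j\in I}}\frac{(x_i-x_j)^2}{(x_i-x_j)^2+R_k},\qquad
D_{k+1}=D_k\prod_{i<j}\Big[D_k\big((x_i-x_j)^2+R_k\big)\Big].
\label{eq:scales}
\end{equation}
By induction, $D_k$ and $P_k=D_kR_k$ are homogeneous symmetric polynomials.

\begin{lemma}
\label{lem:scales}
If $k=1$ or $g_{k-1}(x)>0$, then $D_k(x)>0$ and $R_k(x)\asymp g_k(x)^2$. In the latter case, $D_k(x')\asymp D_k(x)$ for all real $x'$ with $\norm{x'-x}\le g_{k-1}(x)/4$.
\end{lemma}

\begin{proof}
The case $k=1$ is clear. Assume the result for $k$, and let $g_k>0$. The $k$ largest gaps cut the entries into $k+1$ clusters. Any $k+2$ entries include two from one cluster, at distance at most $ng_{k+1}$. Each product in the sum defining $R_{k+1}$ is therefore at most $Cg_{k+1}^2/g_k^2$.

Conversely, choose one entry from each of the $k+2$ clusters cut by the $k+1$ largest gaps. All chosen pairs but one are at distance at least $g_k$, and the remaining pair is at distance at least $g_{k+1}$. The corresponding product is at least $cg_{k+1}^2/g_k^2$.

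Finally, $(x_i-x_j)^2+R_k\asymp(x_i-x_j)^2+g_k^2$ changes by a bounded factor on the ball of radius $g_k/4$. The same then holds for $D_{k+1}$.
\end{proof}

\subsection{Separation by the heat flow}

For sorted $x$ and $t\ge0$, let $z(x,t)$ be the vector of roots of the polynomial $\exp(-\frac t2\partial_\xi^2)\prod_i(\xi-x_i)$. Implicit differentiation shows that simple roots satisfy the well-known equation \citep{CSV,HHJK}
\begin{equation}
\dot z_i=\sigma_i(z),\qquad\sigma_i(z)=\sum_{j\ne i}\frac1{z_i-z_j}.
\label{eq:flow}
\end{equation}
The repulsion and contraction properties of this flow are standard. We prove them in the form needed here.

\begin{lemma}
\label{lem:flow}
Let $x,y$ be sorted.
\begin{enumerate}
\item[(i)] For $t>0$ the roots are real and simple. In increasing order they satisfy $\norm{\sigma(z)}\le n/(2\sqrt t)$ and $z_j-z_i\asymp x_j-x_i+\sqrt t$ for $i<j$.
\item[(ii)] Put $z=z(x,t)$, $\bar z=z(y,t)$ and $h(t)=z-\bar z$. Then $\dot h=-\mathbf Lh$, where $\mathbf L$ is the graph Laplacian with the positive weights $1/[(z_j-z_i)(\bar z_j-\bar z_i)]$. The sum of the entries of $h$ is constant, $\norm h$ is nonincreasing, and $\norm{h(t)}\le(T/t)^C\norm{h(T)}$ for $0<t\le T$.
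\item[(iii)] There is $\alpha=\alpha(n)>0$ with the following property. Cut $x$ into clusters at some gaps of size at least $g>0$, and let $\Pi$ average over each cluster. Then, for all $t\ge0$,
\[
\norm{\Pi h(t)}\le\norm{h(\alpha g^2)}+\tfrac14\norm{h(t)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) First let the $x_i$ be distinct, so that the roots remain real until they collide. Expanding and using partial fractions gives
\[
\Phi:=\norm\sigma^2=\sum_{i<j}\frac{\sigma_i-\sigma_j}{z_i-z_j}=\sum_{i\ne j}\frac1{(z_i-z_j)^2}.
\]
By Eq.~\eqref{eq:flow} and the Cauchy--Schwarz inequality,
\[
\dot\Phi=-2\sum_{i<j}\Big(\frac{\sigma_i-\sigma_j}{z_i-z_j}\Big)^2\le-\frac{4\Phi^2}{n^2}.
\]
Thus there are no collisions, and $\Phi\le n^2/(4t)$. It follows that $z_j-z_i\ge c\sqrt t$ and $\norm{z-x}\le n\sqrt t$. These two bounds give the stated comparison. Repeated $x_i$ are covered by continuity.

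(ii) Subtract the two instances of Eq.~\eqref{eq:flow}. The matrix $\mathbf L$ is symmetric and positive semidefinite, and it annihilates constant vectors. By (i), $\norm{\mathbf L}\le C/t$. Integrating the resulting differential inequalities gives the claims.

(iii) For $t\ge\alpha g^2$, use monotonicity. For smaller $t$, note that only edges between different clusters contribute to $\Pi\mathbf L$. At time $u\ge t$ their weights are at most $C/(g\sqrt u)$, so $\norm{\Pi\dot h(u)}\le C\norm{h(t)}/(g\sqrt u)$. Integrate up to $\alpha g^2$ and choose $\alpha$ small.
\end{proof}

\subsection{The family of invariants}

Let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. Two consecutive Chebyshev polynomials magnify small differences while remaining bounded: for $N\ge1$ and $u,u'\in[-\frac12,\frac12]$ with $|u-u'|\le1/(20N)$,
\begin{equation}
\max_{\nu\in\{N,N+1\}}|T_\nu(u)-T_\nu(u')|\ge\frac N4|u-u'|.
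\label{eq:chebyshev}
\end{equation}
Indeed, write $u=\cos\varphi$. Since $|\sin N\varphi|+|\sin(N+1)\varphi|\ge\sin\varphi\ge\sqrt3/2$, one choice of $\nu$ has $|\sin\nu\varphi|\ge\sqrt3/4$. Between $u$ and $u'$, the angle $\nu\varphi$ changes by at most $1/8$. So $|T_\nu'|=\nu|\sin\nu\varphi|/\sin\varphi\ge N/4$ on that interval.

Let $N$ and $M$ be positive integers, to be chosen in terms of $n$. For $k=1,\dots,n-1$, put
\begin{equation}
t_k=MR_k(x),\qquad z=z(x,t_k),\qquad u=\frac{\sqrt{t_k}}n\,\sigma(z)\in[-\tfrac12,\tfrac12]^n.
\end{equation}
From now on, $H_a$ and $Q_a$ in Eq.~\eqref{eq:hankel} are formed from $z$. The family consists of $I_1$ and, for each $k$, the $2n+3$ functions
\begin{equation}
D_k,\qquad P_k,\qquad D_k^\mu H_n,\qquad F_{k,a,\nu}=D_k^\mu\,t_k^{\nu/2}H_n^\nu\sum_{i=1}^nQ_a(z_i)\,T_\nu(u_i),
\label{eq:family}
\end{equation}
where $0\le a<n$ and $\nu\in\{N,N+1\}$.

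For a large enough integer $\mu$, these functions are polynomials in $x$. To check this, note that $H_n\sigma_i$ is a polynomial in $z$ and that $T_\nu$ has the parity of $\nu$. Hence $F_{k,a,\nu}/D_k^\mu$ and $H_n$ are polynomials in $t_k$ and $z$, symmetric in $z$. They are therefore polynomials in $t_k=MP_k/D_k$ and $x$, symmetric in $x$. All members are homogeneous, and we discard the constant ones.

\begin{theorem}
\label{thm:upper}
For suitable $N$ and $M$, this family is sufficient in model (B). Consequently,
\begin{equation}
n^2/12\le\mB(n)\le2n^2+n.
\end{equation}
\end{theorem}

\begin{proof}
The family has at most $1+(n-1)(2n+3)\le2n^2+n$ members, and the lower bound is Theorem~\ref{thm:lower}. We verify the hypothesis of Lemma~\ref{lem:criterion}.

Let $x,y$ be sorted and $\epsilon$-confusable. Put $\eta=\norm{x-y}$, and let $h$ be as in Lemma~\ref{lem:flow}. Constants in $O(\cdot)$ may depend on $n,N,M,\mu$, whereas $c$ and $C$ depend only on $n$. We may assume that $\eta/\epsilon$ exceeds any prescribed constant of the first kind. Write $g_k=g_k(x)$, and let $K$ be the number of indices $k$ with
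\begin{equation}
\max(g_k(x),g_k(y))\ge\eta/(4n^2).
\label{eq:K}
\end{equation}

\emph{Step 1: the scales agree.} We show by induction on $k\le K$ that $g_k(y)\asymp g_k\ge c\eta$, and that each of the quantities $D_k$, $R_k$ and $H_n$ has ratio $1+O(\epsilon/g_k)$ between its values for $x$ and for $y$.

For $D_k$ with $k\ge2$, Lemma~\ref{lem:scales}, Eq.~\eqref{eq:markov} and the induction hypothesis give the ratio $1+O(\epsilon/g_{k-1})$. Let $r=\max(g_k(x),g_k(y))$. On real balls of radius $cr$ about $x$ and $y$, we have $|P_k|\le CD_k(x)r^2$. Hence $P_k(x)-P_k(y)=O(D_k(x)r\epsilon)$. The larger of these two values is at least $cD_k(x)r^2$, so their ratio is $1+O(\epsilon/r)$. The claims for $R_k$ and $g_k$ follow.

By Lemmas~\ref{lem:scales} and \ref{lem:flow}(i), the positive invariant $D_k^\mu H_n$ changes by a factor $O(1)$ on real balls of radius $cg_k$ about $x$ and $y$. Eq.~\eqref{eq:markov} then gives the claim for $H_n$.

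\emph{Step 2: the velocities nearly agree.} We show that, if $M\ge CN^2$, then
\begin{equation}
t_k\norm{\dot h(t_k)}\le\frac CN\norm{h(t_k)}+O(\epsilon)\qquad(k\le K).
\label{eq:velocity}
\end{equation}
Write $t=t_k$, and let primes denote the quantities formed from $y$. In particular $t'=MR_k(y)$ and $z'=z(y,t')$. Put
\[
\theta=\norm{h(t)}/\sqrt t\le C/\sqrt M,\qquad\omega=\epsilon/g_k.
\]
By Step 1 and Lemma~\ref{lem:flow}(i), $\norm{z'-z(y,t)}\le n|\sqrt{t'}-\sqrt t|=O(\epsilon)$. All differences between roots are at least $c\sqrt t$, so
\begin{equation}
\Big|\frac{z'_j-z'_i}{z_j-z_i}-1\Big|\le C\theta+O(\omega),\qquad u-u'=\frac{\sqrt t}n\,\dot h(t)+O(\omega).
\label{eq:ratios}
\end{equation}
Since $\norm{\mathbf L}\le C/t$, this also gives $\norm{u-u'}\le C\theta+O(\omega)\le1/(20N)$.

The vectors $q_a=(Q_a(z_i))_i/\sqrt{H_aH_{a+1}}$, $0\le a<n$, form an orthonormal basis. Their $i$th entries are sums of terms $\pm V_IV_{I\cup\{i\}}/\sqrt{H_aH_{a+1}}$ with $i\notin I$, each of modulus at most one. Eq.~\eqref{eq:ratios} therefore gives $\norm{q_a-q_a'}\le C\theta+O(\omega)$. With $T_\nu$ applied entrywise,
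\[
F_{k,a,\nu}=W\inner{q_a}{T_\nu(u)},\qquad W=\big(D_k^\mu\,t^{\nu/2}H_n^\nu\big)\sqrt{H_aH_{a+1}}.
\]
The inner product is bounded by $\sqrt n$, and $W$ changes by a factor $O(1)$ on real balls of radius $cg_k$ about $x$ and $y$. Confusability and Eq.~\eqref{eq:markov} yield
\[
F_{k,a,\nu}(x)-F_{k,a,\nu}(y)=O(\omega)(W+W').
\]
The parenthesized factor of $W$ has ratio $1+O(\omega)$ by Step 1. The other factor does not involve $\nu$ or $\mu$, and is controlled by Eq.~\eqref{eq:ratios}. Hence $|W'/W-1|\le C\theta+O(\omega)$, with $C$ independent of $N$ and $M$. Combining these estimates gives
\[
|\inner{q_a}{T_\nu(u)-T_\nu(u')}|\le C\theta+O(\omega)
\]
for all $a$ and both values of $\nu$. By orthonormality and Eq.~\eqref{eq:chebyshev}, $N\norm{u-u'}\le C\theta+O(\omega)$. Together with Eq.~\eqref{eq:ratios}, this proves Eq.~\eqref{eq:velocity}.

\emph{Step 3: from large gaps to small gaps.} Let $\Pi_j$ average over the clusters cut by the $j$ largest gaps of $x$. If $j=0$, or if $1\le j\le K$ and $\norm{h(t_j)}=O(\epsilon)$, then
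\begin{equation}
\norm{\Pi_jh(t)}\le\tfrac14\norm{h(t)}+O(\epsilon)\qquad(t\ge0).
\label{eq:means}
\end{equation}
For $j=0$ this follows from the invariant $I_1$. For $j\ge1$, Lemma~\ref{lem:flow}(ii) gives $\norm{h(\alpha g_j^2)}=O(\epsilon)$, and part (iii) applies.

We now prove $\norm{h(t_k)}=O(\epsilon)$ by induction on $k\le K$. Write $h=h(t_k)$. By Eq.~\eqref{eq:means} with $j=k-1$, either the claim holds or $\norm{\Pi_{k-1}h}\le\norm h/2$. Within a cluster of $\Pi_{k-1}$, the entries of $x$ differ by at most $ng_k$, and those of $y$ by at most $ng_k+2\eta\le Cg_k$. At time $t_k$, the weights of $\mathbf L$ within a cluster are thus at least $c/t_k$. In the second case we obtain
\[
t_k\norm{\dot h}\norm h\ge t_k\inner{\mathbf Lh}h\ge c\norm{h-\Pi_{k-1}h}^2\ge\tfrac34c\norm h^2.
\]
Choose $N$ so that the factor $C/N$ in Eq.~\eqref{eq:velocity} is at most $c/2$, and then choose $M$ as in Step 2. This gives $\norm h=O(\epsilon)$.

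\emph{Step 4: return to time zero.} Suppose first that $K\ge1$ and $g_K\le3\eta$. At time $t=(\eta/4n)^2$, Step 3 and Lemma~\ref{lem:flow}(ii) give $\norm{h(t)}=O(\epsilon)$. Since $\norm{h(t)-h(0)}\le2n\sqrt t=\eta/2$, we conclude that $\eta=O(\epsilon)$.

Otherwise $K=0$ or $g_K>3\eta$. At the positions of the $K$ largest gaps of $x$, the gaps of $y$ exceed $\eta$. By Eq.~\eqref{eq:K}, all other gaps of both vectors are smaller than $\eta/(4n^2)$. Hence $\norm{h(0)-\Pi_Kh(0)}\le\eta/4$. Eq.~\eqref{eq:means} at $t=0$ now gives $\eta\le\eta/2+O(\epsilon)$, which completes the proof.
\end{proof}

\emph{Remark (scope of the construction).} The degrees in Eq.~\eqref{eq:family} grow very rapidly with $n$, and we have not estimated the constant in Eq.~\eqref{eq:goal}. The purpose of Theorem~\ref{thm:upper} is to show that the order of Theorem~\ref{thm:lower} is sharp. It does not give a practical eigensolver.

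\section{Conclusion}

For diagonalizable matrices with real spectrum, finitely many separately evaluated polynomial invariants retain enough information to meet the Bauer--Fike bound, up to a constant, in every dimension. Up to order four, $n$ well-chosen invariants suffice. From order five on, redundancy is unavoidable. The required number is $2n-O(1)$ under relative errors and $\Theta(n^2)$ under separate backward errors.

We have not determined the constant in the quadratic bound, for which our estimates are $1/12$ and $2$. The lower bounds also use that the invariants are polynomials, and we do not know whether rational invariants can do substantially better.

\end{document}
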